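# Non-monotone DR-submodular Maximization over General Convex Sets: Optimal Value-Dependent Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known approximation ratio for maximizing a non-negative DR-submodular function $F$ over a general convex set $\mathcal K\subseteq[0,1]^n$ is $(1-m)/4$, where $m=\min_{x\in\mathcal K}\|x\|_\infty$. This ratio vanishes at $m=1$, and no better function of $m$ alone is achievable.

We prove a ratio that is strictly larger on every instance with a positive optimum. Let $\tau\in(0,1]$ be the optimum divided by an upper bound obtained from the tangent planes of $F$ at $\mathbf 0$ and $\mathbf 1$. A regularized Frank-Wolfe algorithm achieves the ratio $\max_{0\le s\le1}\{s(1-s)(1-m)+s^2\tau\}$, and this is optimal for every pair $(m,\tau)$. We then consider $\mu$, the quotient of the constrained and the unconstrained optimum. The optimal ratio in terms of $\mu$ is $(1-m)/4+\Theta(\mu)$. For $m=1$ it is $(1/2+o(1))\mu$ as $\mu\to0$. The guarantees in terms of $\mu$ come from an online algorithm with average regret $O(1/\sqrt T)$.

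## 1 Introduction

We study the maximization of a non-negative DR-submodular function $F$ over a convex set $\mathcal K\subseteq[0,1]^n$ that need not be down-closed. Such sets appear whenever a model has lower bounds or equality constraints. Write $\mathrm{OPT}=\max_{\mathcal K}F$ and $m=\min_{x\in\mathcal K}\|x\|_\infty$.

Dürr, Thắng, Srivastav and Tible [9] gave the first guarantee for this problem. If $F$ is $\beta$-smooth and $\mathcal K$ has diameter $D$, then $T$ steps of their Frank-Wolfe algorithm reach the value
$$\frac{1-m}{3\sqrt3}\,\mathrm{OPT}-O\Big(\frac{\beta D^2}{\ln^2T}\Big).$$
The ratio was later raised to $(1-m)/4$ and the error reduced to $O(1/T)$ [7, 8]. Mualem and Feldman [16] showed that $(1-m)/4$ is the best possible function of $m$.

In their hard instances, the optimum is a vanishing fraction of the values that $F$ takes elsewhere in the cube. We show that every hard instance must have this feature, and we determine what is achievable without it.

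Assume $\mathrm{OPT}>0$. We compare the optimum with two scales. The first is $M=\max_{[0,1]^n}F$. The second is the harmonic mean $L$ of
$$L_0=F(\mathbf 0)+\|(\nabla F(\mathbf 0))_+\|_1\qquad\text{and}\qquad L_1=F(\mathbf 1)+\|(-\nabla F(\mathbf 1))_+\|_1 .$$
These are the maxima over the cube of the tangent planes at $\mathbf 0$ and $\mathbf 1$, and both are at least $M$. Set
$$\tau=\mathrm{OPT}/L,\qquad \mu=\mathrm{OPT}/M,\qquad\text{so that }0<\tau\le\mu\le1 .$$
For a directed cut objective $\sum w_{ij}x_i(1-x_j)$, the scale $L$ is the total weight and $\tau$ is the fraction of it that the optimum cuts.

Our algorithms return feasible points. They may query $F$ and $\nabla F$ anywhere in the cube, as in [1, 2, 6].

### 1.1 Our contributions

The main result is expressed through the function
$$\rho(m,\tau)=\max_{0\le s\le1}\big\{s(1-s)(1-m)+s^2\tau\big\}=\begin{cases}\dfrac{(1-m)^2}{4(1-m-\tau)}&\text{if }\tau<\frac{1-m}2,\\[2mm]\tau&\text{otherwise.}\end{cases}$$
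It satisfies $\frac{1-m+\tau}{4}\le\rho(m,\tau)\le\frac{1-m}4+\tau$. Table 1 compares our results with earlier ones.

| Parameters | Ratio achieved | Upper bound | Reference |
|---|---|---|---|
| $m$ | $(1-m)/(3\sqrt3)$ | | [9] |
| $m$ | $(1-m)/4$ | $(1-m)/4$ | [7, 8, 16] |
| $m,\tau$ | $\rho(m,\tau)$ | $\rho(m,\tau)$ | **Theorems 1 and 3(a)** |
| $m,\mu$ | $(1-m)/4+\mu/180$ | $(1-m)/4+\mu$ | **Corollary 2, Theorem 3(a)** |
| $\mu$ | $\mu/(2+8\mu)$ | $\mu/(2-\mu)$ for integer $2/\mu$ | **Corollary 2, Theorem 3(b)** |

*Table 1. Ratios over general convex sets, with error terms omitted. The upper bounds apply to algorithms that make sub-exponentially many queries.*

**Offline setting.** We find a point of value at least
$$\Big(\rho(m,\tau)-\frac4T\Big)\mathrm{OPT}-\frac{\beta D^2}{2T}$$
with $O(T\log T)$ queries and linear maximizations. The algorithm is deterministic and is not told $\tau$. For example, at $\tau=1/4$ the ratio rises from $1/4$ to $1/3$ when $m=0$, and from $0$ to $1/4$ when $m=1$.

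**Online setting.** Since $L$ can be much larger than $M$, we also give a stochastic gradient algorithm whose guarantee depends on $M$ and does not require smoothness. Offline, it finds a point of value $\mathrm{OPT}^2/(2M+8\,\mathrm{OPT})$, up to an arbitrarily small error, in every convex set.

**Hard instances.** Improving on $\rho(m,\tau)$ requires exponentially many queries, for every $m$ and $\tau$. The coefficient $2$ of $M$ above is also optimal. The offline algorithm queries only two points that may be infeasible, $\mathbf 0$ and $\mathbf 1$. We show that its guarantee cannot be obtained from feasible queries alone.

### 1.2 Related work

**Offline DR-submodular maximization.** Vondrák [21] ruled out a constant ratio over general convex sets. The closest results to ours are the algorithms of [7, 8, 9] and the matching bound of [16]. Our Frank-Wolfe analysis builds on the potential-function argument of Du [7]. The new ingredient is a regularizer made from the gradients at $\mathbf 0$ and $\mathbf 1$. Bounding a submodular function by its extreme marginals goes back to [18].

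Earlier improvements on $(1-m)/4$ rely on additional structure in $\mathcal K$. Mualem, Tukan and Feldman [17] treat sums of a general and a down-closed body. For down-closed sets, the ratio has moved from $1/e$ [3, 11] through $0.401$ [4], $4/9$ [2] and $2\sqrt3-3$ [1] to an exact threshold [6].

Our hardness proofs use the symmetry-gap method of [21], which [2, 6] also apply to gradient queries. One of our instances is the directed cut function of [16, 21] under a different constraint. Another is built from submodular mutual information [12, 15].

**Online DR-submodular maximization.** Thắng and Srivastav [20] carried the ratio of [9] to the online setting, and [16] obtained $(1-m)/4$ there. We follow the reduction to online linear optimization of Pedramfar and Aggarwal [19], and supply a new comparison inequality for it (Lemma 6). As in [1, 2], the inequality uses gradients along a path that descends from $\mathbf 1$. It also bounds the correlation gap of non-monotone functions. Chekuri and Livanos [5] bounded that gap in terms of the largest marginal probability.

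## 2 Preliminaries and Notations

Products, exponentials, positive parts $(\cdot)_+$ and inequalities of vectors are taken coordinatewise. A scalar added to a vector is added to each coordinate. We write $\bar x=\mathbf 1-x$ and $x\oplus y=x+\bar xy=y+\bar yx$.

The set $\mathcal K$ is non-empty, compact and convex, with Euclidean diameter $D$. As in [9], we are given a point $z\in\mathcal K$ with $\|z\|_\infty=m$. Section 3 uses linear maximization over $\mathcal K$, and Section 4 uses the Euclidean projection $\mathrm{Proj}_{\mathcal K}$.

A continuously differentiable function $F$ on $[0,1]^n$ is *DR-submodular* if $\nabla F(x)\ge\nabla F(y)$ whenever $x\le y$. For a twice differentiable function, this means that no Hessian entry is positive. It is *$\beta$-smooth* if $\nabla F$ is $\beta$-Lipschitz. All objectives below are non-negative and DR-submodular on the whole cube.

### Properties of DR-submodularity

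We use two standard facts, valid whenever the points involved lie in the cube.

- **(P1)** If $x\le y$ or $y\le x$, then $F$ is concave on the segment between them. In particular, $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle$.
- **(P2)** If $x\le y$ and $d\ge\mathbf 0$, then $F(y+d)-F(y)\le F(x+d)-F(x)$.

The next two lemmas are variants of known inequalities. They are proved in Appendix A.

**Lemma 1** (cf. [13]). *For $x,o\in[0,1]^n$,*
$$F(xo)+F(x\oplus o)\le2F(x)+\langle\nabla F(x),o-x\rangle .$$

**Lemma 2** (cf. [10, 11]).

*(a) If $x,o\in[0,1]^n$ and $x\ge t\mathbf 1$ with $t\ge0$, then $F(xo)\ge tF(o)$.*

*(b) Every convex combination of points of the cube satisfies $F(\sum_j\lambda_jx^j)\ge\sum_j\lambda_j^2F(x^j)$.*

## 3 Offline Continuous DR-Submodular Maximization

Let $o$ be an optimal point. Earlier analyses discard the first term on the left of Lemma 1 and bound the second through $\|x\|_\infty$. We extract more from both terms. If a coordinate of $x$ is close to $0$ or $1$, we move it inward in the analysis. The cost of this move is controlled by
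$$d^0=(\nabla F(\mathbf 0))_+\qquad\text{and}\qquad d^1=(-\nabla F(\mathbf 1))_+ .$$
The cost is affine in $o$, so the algorithm can add it to its linear objective.

> **Algorithm 1: Regularized Frank-Wolfe** $(\lambda,T)$, where $\lambda\in[0,1]$ is a guess for $\tau$
>
> 1. Let $s\in[\frac12,1]$ attain the maximum in $\rho(m,\lambda)$. Set $h=s/T$, $E_t=1-s+th$, and $r_j=s\lambda L/L_j$ for $j=0,1$.
> 2. Set $x^0=z$ and $p^0=q^0=\mathbf 0$.
> 3. For $t=1,\dots,T$, define the affine functions
> $$\begin{aligned}R_t(v)={}&\langle d^0(r_0-p^{t-1})_+,v\rangle+F(\mathbf 0)\,(r_0-(t-1)h)_+\\&+\langle d^1(r_1-q^{t-1})_+,\bar v\rangle+F(\mathbf 1)\,(r_1-(t-1)h)_+,\\ \ell_t(v)={}&E_t\big[2F(x^{t-1})+\langle\nabla F(x^{t-1}),v-x^{t-1}\rangle\big]+R_t(v).\end{aligned}$$
> Choose $v^t\in\arg\max_{v\in\mathcal K}\ell_t(v)$ and update
> $$x^t=x^{t-1}+\tfrac h{E_t}(v^t-x^{t-1}),\qquad p^t=p^{t-1}+hv^t,\qquad q^t=q^{t-1}+h\bar v^t .$$
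> 4. Return the best of $x^0,\dots,x^T$.

All iterates are feasible because $h\le E_t$ for $t\ge1$. By induction,
$$E_tx^t=(1-s)z+p^t,\qquad E_t\bar x^t=(1-s)\bar z+q^t.\tag{1}$$
Since $2/L=1/L_0+1/L_1$, we also have
$$r_0+r_1=2s\lambda,\qquad L_0r_0+L_1r_1=2s\lambda L,\qquad L_0r_0^2+L_1r_1^2=2s^2\lambda^2L.\tag{2}$$

We first bound the cost of moving coordinates inward.

**Lemma 3.** *For all $x,o\in[0,1]^n$ and all $E,r\ge0$,*
$$rF(o)\le E\,F(xo)+(r-E)_+F(\mathbf 0)+\langle d^0(r-Ex)_+,o\rangle,\tag{3}$$
$$rF(o)\le E\,F(x\oplus o)+(r-E)_+F(\mathbf 1)+\langle d^1(r-E\bar x)_+,\bar o\rangle.\tag{4}$$

*Proof.* Suppose first that $r\le E$. The case $E=0$ is trivial. Otherwise let $t=r/E$ and $x'=x+(t-x)_+\ge t\mathbf 1$. By Lemma 2(a), (P1) and $\nabla F(xo)\le d^0$,
$$tF(o)\le F(x'o)\le F(xo)+\langle d^0(t-x)_+,o\rangle .$$
Multiplying by $E$ gives (3).

If $r>E$, take (3) with $r$ replaced by $E$ and add $r-E$ times the inequality $F(o)\le F(\mathbf 0)+\langle d^0,o\rangle$. The sum is (3).

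Inequality (4) is (3) for the DR-submodular function $y\mapsto F(\bar y)$ at the points $\bar x$ and $\bar o$. ∎

Put $c=(1-s)(1-m)+2s\lambda$.

**Lemma 4.** *At every step, $\ell_t(v^t)\ge c\cdot\mathrm{OPT}$.*

*Proof.* Let $o$ be optimal, $x=x^{t-1}$ and $E=E_{t-1}$. Lemma 1, non-negativity and $E_t\ge E$ give
$$\ell_t(v^t)\ge\ell_t(o)\ge E\,F(xo)+E\,F(x\oplus o)+R_t(o).$$
Let $r'=r_1+(1-s)(1-m)$. By (1) and $\mathbf 0\le z\le m\mathbf 1$,
$$\begin{aligned}r_0-Ex&\le r_0-p^{t-1},&r_0-E&\le r_0-(t-1)h,\\ r'-E\bar x&\le r_1-q^{t-1},&r'-E&\le r_1-(t-1)h.\end{aligned}$$
Adding (3) with $r=r_0$ to (4) with $r=r'$ therefore shows that
$$E\,F(xo)+E\,F(x\oplus o)+R_t(o)\ge(r_0+r')F(o)=c\cdot\mathrm{OPT}.\qquad∎$$

The next lemma shows that the total cost of the regularizer is small, whichever directions are chosen.

**Lemma 5.** *Let $F$ be $\beta$-smooth. Suppose that $\theta\ge\lambda L$ and that $\ell_t(v^t)\ge c\theta$ for all $t$. Then Algorithm 1 returns a point of value at least $(\rho(m,\lambda)-3/T)\,\theta-\beta D^2/(2T)$.*

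*Proof.* Since $\rho\le1$, we may assume that every iterate has value at most $\theta$. Smoothness gives
$$E_t^2F(x^t)\ge E_t^2F(x^{t-1})+hE_t\langle\nabla F(x^{t-1}),v^t-x^{t-1}\rangle-\tfrac12\beta h^2D^2 .$$
Using $E_t^2=E_{t-1}^2+2hE_t-h^2$, we obtain
$$E_t^2F(x^t)-E_{t-1}^2F(x^{t-1})\ge h\big[\ell_t(v^t)-R_t(v^t)\big]-h^2\big(\theta+\tfrac12\beta D^2\big).$$
We sum over $t$. As $E_T=1$, $F(x^0)\ge0$ and $Th^2\le1/T$,
$$F(x^T)\ge sc\,\theta-h\sum_{t=1}^TR_t(v^t)-\frac{\theta+\beta D^2/2}{T}.\tag{5}$$

Consider any sequence $0=u_0\le u_1\le\dots\le u_T$ with increments at most $h$, and any $r\ge0$. Then
$$\begin{aligned}\sum_t(u_t-u_{t-1})(r-u_{t-1})_+&\le\sum_t(u_t-u_{t-1})(r-u_t)_++h\sum_t\big[(r-u_{t-1})_+-(r-u_t)_+\big]\\&\le\frac{r^2}2+hr .\end{aligned}$$
Indeed, the first sum on the right is a lower Riemann sum of $(r-u)_+$, and the second telescopes.

Apply this bound to the sequences $p_i^t$, $q_i^t$ and $th$. The weights that accompany $r_j$ in $R_t$ add up to $L_j$. Hence (2) and $\lambda L\le\theta$ yield
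$$h\sum_tR_t(v^t)\le\sum_{j=0,1}L_j\Big(\frac{r_j^2}2+hr_j\Big)=s^2\lambda^2L+2hs\lambda L\le s^2\lambda\theta+\frac{2\theta}T .$$
Substitute this in (5) and note that $sc-s^2\lambda=\rho(m,\lambda)$. ∎

**Theorem 1.** *Let $\mathcal K\subseteq[0,1]^n$ be a compact convex set of diameter $D$, and let $F$ be non-negative, DR-submodular and $\beta$-smooth. For every $T\ge2$, one can find with $O(\log T)$ runs of Algorithm 1 a point $x\in\mathcal K$ such that*
$$F(x)\ge\Big(\rho(m,\tau)-\frac4T\Big)\mathrm{OPT}-\frac{\beta D^2}{2T}.$$
*The procedure does not need to know $\mathrm{OPT}$, $\tau$ or $\beta$.*

*Proof.* Call $\lambda$ *certified* if its run satisfies $\ell_t(v^t)\ge c\lambda L$ for all $t$. The algorithm can check this condition. By Lemma 4, every $\lambda\le\tau$ is certified, including $\lambda=0$.

If $\lambda=1$ is certified, select it. Otherwise bisect on the grid $\{0,1/T,\dots,1\}$, keeping a certified lower end and an uncertified upper end. When the two ends are adjacent, select the lower one. In both cases the selected $\lambda$ is certified and $\lambda\ge\tau-1/T$.

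By Lemma 4 and the certificate, Lemma 5 applies to this run with $\theta=\max\{\mathrm{OPT},\lambda L\}$. The function $\rho(m,\cdot)$ is non-decreasing and $1$-Lipschitz, so $\rho(m,\lambda)-3/T\ge\rho(m,\tau)-4/T$. If the right-hand side is negative, the theorem is trivial. Otherwise it follows from $\theta\ge\mathrm{OPT}$. ∎

Taking $s=1/2$ and $s=1$ in the definition of $\rho$ gives a simpler form.

**Corollary 1.** *The point in Theorem 1 satisfies*
$$F(x)\ge\max\Big\{\frac{1-m}4\,\mathrm{OPT}+\frac{\mathrm{OPT}^2}{4L},\ \frac{\mathrm{OPT}^2}L\Big\}-\frac{8\,\mathrm{OPT}+\beta D^2}{2T}.$$

## 4 Online Continuous DR-Submodular Maximization

We now replace $L$ by the range of the objective. Functions $F^1,\dots,F^T$ are fixed in advance. In round $t$ the learner plays $x^t\in\mathcal K$. It may then request unbiased estimates of $\nabla F^t$, each of norm at most $G$. In this section,
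$$\mathrm{OPT}=\max_{x\in\mathcal K}\frac1T\sum_tF^t(x),\qquad\Lambda=\frac1T\sum_t\Lambda(F^t),\qquad\text{where }\Lambda(F)=\max_{[0,1]^n}F-F(\mathbf 1).$$

For $y\in[0,1]^n$ and $v\ge0$, define the points
$$\xi=y\bar y,\qquad\gamma_v=y^2e^{-v\bar y},\qquad a_v=\xi+\gamma_v,\qquad b_v=a_v+\bar y .$$
The paths $a_v$ and $b_v$ descend in parallel from $a_0=y$ and $b_0=\mathbf 1$, and they stay in the cube. For $v\ge0$ and $0\le u<1/2$, set
$$g_v(F,y)=(\bar y+y^2)\nabla F(y)+\bar y\,\nabla F(a_v)+\gamma_v\nabla F(b_v),$$
$$f_u(F,y)=\frac{1-m}{2(2-m-2u)}\,\nabla F\Big(\frac z2+uy\Big).$$
Let $\kappa_{1/2}=1/18$ and $\kappa_1=1$.

> **Algorithm 2: Online Gradient Ascent along Two Paths** $(s,V)$, where $s\in\{\frac12,1\}$ and $V>0$
>
> 1. Set $y^1=z$ and $\eta=D/(G\sqrt T)$.
> 2. For $t=1,\dots,T$:
>    - Play $x^t=(1-s)z+sy^t$.
>    - Draw $u\in[0,\frac12)$ and $v\in[0,V]$ uniformly at random.
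>    - From four gradient estimates, form an unbiased estimate $\hat g^t$ of
> $$2(1-s)\,f_u(F^t,y^t)+\frac{\kappa_s}{4+V/2}\,g_v(F^t,y^t).$$
>    - Set $y^{t+1}=\mathrm{Proj}_{\mathcal K}(y^t+\eta\hat g^t)$.

The main step is the following lemma. Up to a linear term, it shows that if $F(y)$ is much smaller than $F(o)$, then $F$ must keep increasing along $b_v$ for a long time. The range of $F$ limits this increase.

**Lemma 6.** *For all $y,o\in[0,1]^n$ and $V>0$, with $v$ uniform in $[0,V]$,*
$$F(o)\le\Big(4+\frac V2\Big)F(y)+\frac{\Lambda(F)}V+\langle\mathbb E_v\,g_v(F,y),\,o-y\rangle .$$

*Proof.* Fix $v>0$ and put $c_v=\xi+\gamma_vo$. Then
$$c_v\le c_0=y-y^2\bar o,\qquad a_v=c_v+\gamma_v\bar o,\qquad c_0+\bar yo=o+\xi\bar o .$$

Apply (P2) with increment $\xi\bar o$ to the points $o\le o+y\bar o=y\oplus o$. This is allowed because $y+\xi\le\mathbf 1$. After dropping a non-negative term, we get
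$$F(o)\le F(y\oplus o)+F(c_0+\bar yo).$$
A second use of (P2), with increment $\bar yo$ at the points $c_v\le c_0$, gives
$$F(o)\le F(y\oplus o)+F(c_0)+F(c_v+\bar yo)-F(c_v).\tag{6}$$

We bound the terms on the right. By (P1) at $y$,
$$F(y\oplus o)+F(c_0)\le2F(y)+\langle\nabla F(y),\bar yo-y^2\bar o\rangle .$$
By (P1) twice, together with $\nabla F(a_v+\bar yo)\ge\nabla F(b_v)$,
$$\begin{aligned}F(c_v+\bar yo)&\le F(a_v+\bar yo)-\langle\nabla F(b_v),\gamma_v\bar o\rangle\\&\le F(a_v)+\langle\nabla F(a_v),\bar yo\rangle-\langle\nabla F(b_v),\gamma_v\bar o\rangle .\end{aligned}$$
By (P2) with increment $\gamma_v\bar o$ at the points $\gamma_vo\le c_v$,
$$F(a_v)-F(c_v)\le F(\gamma_v)-F(\gamma_vo)\le F(\gamma_v).$$
Substituting these three bounds in (6) yields
$$F(o)\le2F(y)+F(\gamma_v)+\langle\nabla F(y),\bar yo-y^2\bar o\rangle+\langle\nabla F(a_v),\bar yo\rangle-\langle\nabla F(b_v),\gamma_v\bar o\rangle .$$

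The right-hand side is affine in $o$, with slope $g_v(F,y)$. Since $\frac{d}{dv}b_v=-\gamma_v\bar y$, its value at $o=y$ is
$$2F(y)+\langle\nabla F(y),\xi\bar y\rangle+\big[F(\gamma_v)+\langle\nabla F(a_v),\xi\rangle\big]+\frac d{dv}F(b_v).$$
By (P1), the second term is at most $F(y)-F(y-\xi\bar y)\le F(y)$, and the bracket is at most $F(a_v)$.

To bound $F(a_v)$, let $d=(y-a_v)/v=y^2(1-e^{-v\bar y})/v$. Then $\mathbf 0\le d\le\bar y$ and
$$y=\frac1{1+v}\,a_v+\frac v{1+v}\,(y+d).$$
Concavity on this segment and non-negativity give $F(a_v)\le(1+v)F(y)$. Altogether,
$$F(o)\le(4+v)F(y)+\frac d{dv}F(b_v)+\langle g_v(F,y),o-y\rangle .$$
Average over $v\in[0,V]$ and use $F(b_V)-F(\mathbf 1)\le\Lambda(F)$. ∎

If $o$ is random with mean $y$, the linear term has mean zero. Optimizing over $V$ then gives the correlation-gap bound $\mathbb E F(o)\le4F(y)+\sqrt{2\Lambda(F)F(y)}$.

Next we show that a constant fraction of $F(y)$ can be collected on top of the ratio $(1-m)/4$.

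**Lemma 7.** *For all $y,o\in[0,1]^n$ and $s\in\{\frac12,1\}$, with $u$ uniform in $[0,\frac12)$,*
$$F((1-s)z+sy)\ge s(1-s)(1-m)F(o)+\kappa_sF(y)-2(1-s)\langle\mathbb E_uf_u(F,y),o-y\rangle .$$

*Proof.* For $s=1$ this is an identity, so let $s=1/2$. If $m=1$, then $f_u=\mathbf 0$ and Lemma 2(b) gives the claim.

Let $m<1$. Put $B=1-m/2$, $w_u=z/2+uy$ and $\phi(u)=F(w_u)$. Write $z=mz'$ with $z'\in[0,1]^n$. The point $w_u+(B-u)o$ is the convex combination of $z'$, $y$ and $o$ with weights $m/2$, $u$ and $B-u$. By (P1) and Lemma 2(b),
$$\phi(u)+(B-u)\langle\nabla F(w_u),o\rangle\ge F(w_u+(B-u)o)\ge(B-u)^2F(o)+u^2F(y).$$
Since $\phi'(u)=\langle\nabla F(w_u),y\rangle$, this can be written as
$$\frac d{du}\,\frac{\phi(u)}{B-u}\ge F(o)+\frac{u^2}{(B-u)^2}F(y)-\frac{\langle\nabla F(w_u),o-y\rangle}{B-u}.$$

Integrate over $[0,\frac12]$, use $\phi(0)\ge0$, and multiply by $B-\frac12=\frac{1-m}2$. The coefficient of $F(o)$ becomes $\frac{1-m}4$, and the last term becomes $-\langle\mathbb E_uf_u,o-y\rangle$. After an integration by parts, the coefficient of $F(y)$ is
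$$\int_0^{1/2}\frac{u(1-2u)}{B-u}\,du\ge\int_0^{1/2}\frac{u(1-2u)}{1-u}\,du=\frac34-\ln2>\frac1{18}.\qquad∎$$

**Theorem 2.** *For every compact convex $\mathcal K\subseteq[0,1]^n$ and all non-negative DR-submodular $F^1,\dots,F^T$, Algorithm 2 satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\,F^t(x^t)\ge s(1-s)(1-m)\,\mathrm{OPT}+\kappa_s\,\frac{\mathrm{OPT}-\Lambda/V}{4+V/2}-\frac{DG}{\sqrt T}.$$
*If $0\le V-2\Lambda/\mathrm{OPT}\le8$, the middle term is at least $\kappa_s\sigma\,\mathrm{OPT}$, where*
$$\sigma=\frac{\mathrm{OPT}}{2\Lambda+8\,\mathrm{OPT}} .$$

*Proof.* Let $o$ attain $\mathrm{OPT}$. Use Lemma 6 to bound $F^t(y^t)$ from below in Lemma 7. This gives
$$F^t(x^t)\ge s(1-s)(1-m)F^t(o)+\kappa_s\frac{F^t(o)-\Lambda(F^t)/V}{4+V/2}-\big\langle\mathbb E[\hat g^t\mid y^t],\,o-y^t\big\rangle.\tag{7}$$

The three coefficient vectors in $g_v$ lie in $[0,1]^n$, and the coefficient in $f_u$ is at most $1/2$. Hence $\|\hat g^t\|\le G$ for both values of $s$. As in [22], projection does not increase the distance to $o$, so
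$$\|y^{t+1}-o\|^2\le\|y^t-o\|^2-2\eta\langle\hat g^t,o-y^t\rangle+\eta^2G^2 .$$
Summing gives
$$\sum_t\langle\hat g^t,o-y^t\rangle\le\frac{D^2}{2\eta}+\frac{\eta G^2T}2=DG\sqrt T .$$
Averaging (7) over $t$ and taking expectations proves the first claim.

For the second claim, let $\delta=V-2\Lambda/\mathrm{OPT}\in[0,8]$. Then
$$\frac{\mathrm{OPT}-\Lambda/V}{4+V/2}=\frac{V+\delta}{V(V+8)}\,\mathrm{OPT}\ge\frac{\mathrm{OPT}}{V+8-\delta}=\sigma\,\mathrm{OPT},$$
because $(V+\delta)(V+8-\delta)-V(V+8)=\delta(8-\delta)\ge0$. ∎

Online, the best choice of $V$ requires an estimate of $\Lambda/\mathrm{OPT}$. Offline, no estimate is needed.

**Corollary 2.** *For a single objective $F$ and $\varepsilon\in(0,1)$, one can find with $O(T/\varepsilon)$ queries and projections a random point $x\in\mathcal K$ such that*
$$\mathbb E\,F(x)\ge\Big(\max\Big\{\sigma,\ \frac{1-m}4+\frac\sigma{18}\Big\}-\varepsilon\Big)\mathrm{OPT}-\frac{DG}{\sqrt T}.$$
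*Moreover, $\sigma\ge\mu/(2+8\mu)\ge\mu/10$.*

*Proof.* Run Algorithm 2 with $F^t=F$, for both values of $s$ and every $V\in\{1,\dots,\lceil1/\varepsilon\rceil\}$. Run it once more with $s=1/2$ and the term $g_v$ omitted. Return the best point played.

If $2\Lambda/\mathrm{OPT}\le1/\varepsilon$, some $V$ in the list meets the condition of Theorem 2. Otherwise $\sigma<\varepsilon$. In that case the extra run suffices, since Lemma 7 and the same regret bound give it the ratio $(1-m)/4$.

The bounds on $\sigma$ follow from $\Lambda\le M$ and $\mu\le1$. ∎

## 5 Hard Instances

In this section a query returns both $F(x)$ and $\nabla F(x)$, and $G$ denotes the largest gradient norm. The algorithm may be randomized, knows $\mathcal K$, and has unlimited computation.

We use the smoothing device of Vondrák [21]. We include a proof because $\tau$ depends on gradients, so the smoothing must nearly preserve them.

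**Lemma 8.** *Let $\Phi\ge0$ and $\Phi_0$ be DR-submodular polynomials on $[0,1]^d$. Let $W$ be an affine subspace whose orthogonal projection maps the cube into itself. Suppose that $\Phi-\Phi_0$ and its gradient vanish on $W\cap[0,1]^d$. Then for every $\varepsilon>0$ there are $\delta>0$ and a smooth non-negative DR-submodular function $\hat\Phi$ with these properties:*

1. *The values and gradients of $\hat\Phi$ and $\Phi$ differ by at most $\varepsilon$ on the cube.*
2. *Within distance $\delta$ of $W$, the difference $\hat\Phi(w)-\Phi_0(w)$ depends only on $\sum_iw_i$.*

*Proof.* Let $\Delta=\Phi-\Phi_0$, and let $\omega(w)$ be the distance from $w$ to $W$. By Taylor's theorem, $\Delta=O(\omega^2)$ and $\nabla\Delta=O(\omega)$.

Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For a large number $J$, let $\chi=\chi_0(\ln(1/\omega)/J)$, with $\chi=1$ on $W$. Then $\nabla\chi=O(1/(J\omega))$ and $\nabla^2\chi=O(1/(J\omega^2))$. It follows that
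$$\nabla^2(\Phi-\chi\Delta)=(1-\chi)\nabla^2\Phi+\chi\nabla^2\Phi_0+O(1/J).$$
Since $\chi=0$ when $\omega\ge e^{-J}$, both $\chi\Delta$ and its gradient are $O(e^{-J})$.

Thus, for a large constant $C$ that does not depend on $J$, the function
$$\hat\Phi=\Phi-\chi\Delta+\frac CJ\Big(1+d^2-\big(\textstyle\sum_iw_i\big)^2\Big)$$
is non-negative and has no positive Hessian entry. Property 1 holds for large $J$, and property 2 holds with $\delta=e^{-2J}$. ∎

**Theorem 3.** *Fix $\varepsilon>0$ and one of the following classes of instances, with its number $\alpha$.*

*(a) The value $m\in[0,1]$ is prescribed, and both $\tau$ and $\mu$ are within $\varepsilon$ of a prescribed $\lambda\in(0,1]$. Here $\alpha=\rho(m,\lambda)$.*

*(b) We have $m=1$, and $\mu$ is within $\varepsilon$ of $2/(r+1)$ for a prescribed integer $r\ge1$. Here $\alpha=1/r$.*

*(c) We have $m=1$ and $\tau>1/3$, but queries must lie in $\mathcal K$. Here $\alpha=0$.*

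*Then any algorithm with expected value at least $(\alpha+\varepsilon)\mathrm{OPT}$ on this class needs $e^{\Omega(n)}$ queries, for infinitely many $n$. This holds even when $\mathrm{OPT}=\Theta(1)$, $\beta D^2=O(1)$ and $DG=O(1)$.*

*Proof.* We construct a small instance for each case and then hide its optimum in a large instance.

**Small instances.** The variables are $w=(a,b)\in[0,1]^k\times[0,1]^k$. A point is feasible if the pair of averages $(\operatorname{avg}a,\operatorname{avg}b)$ lies in a set $S$. Let $P$ be the orthogonal projection that replaces the entries of $a$ by their average, and likewise for $b$. Call $w$ *symmetric* if $Pw=w$.

*Case (a).* By continuity of $\rho$, we may assume that $\lambda k$ is an integer. Let
$$\Phi=\frac1k\sum_ja_j(1-b_j),$$
and let $S$ be the segment from $(0,m)$ to $(\lambda,1-\lambda)$. Then $L_0=L_1=M=1$.

On feasible points, $\Phi\le\operatorname{avg}a\le\lambda$. Equality holds when $a=\bar b$ is the indicator vector of $\lambda k$ indices. Hence $\mathrm{OPT}=\tau=\mu=\lambda$. A symmetric feasible point has, for some $s\in[0,1]$, the value
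$$s\lambda\big((1-s)(1-m)+s\lambda\big)\le\rho(m,\lambda)\,\mathrm{OPT}.$$

*Case (b).* Let $k>r$ be large and $S=\{(1/k,1-1/k)\}$. Put $\psi(t)=\sum_{i=0}^{t-1}(r-i)_+$. Its first differences lie in $[0,r]$. Its second difference at $t$ is $-1$ for $t<r$ and $0$ otherwise. For $A,C\subseteq[k]$, define
$$I(A,C)=\psi(|A|)+\psi(|C|)-\psi(|A\cup C|).$$
Since $\psi$ is subadditive and non-decreasing, $0\le I(A,C)\le\psi(|A|)$.

The second differences of $\psi$ are non-positive and non-decreasing, so $I$ is submodular in $A$ and in $C$ separately. The map $(A,C)\mapsto\psi(|A\cup C|)$ is jointly submodular, being a non-decreasing concave function of a coverage function. Hence the mixed differences of $I$ between $A$ and $C$ are non-negative. Complementing $C$ reverses the sign of these mixed differences and of no others. Therefore $(A,B)\mapsto I(A,[k]\setminus B)$ is submodular. Let $\Phi$ be its multilinear extension, which is DR-submodular.

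We have $M=\psi(k)=r(r+1)/2$, attained at $A=C=[k]$. On feasible points $\Phi\le r\sum_ja_j=r$, with equality at $A=C=\{1\}$. So $\mathrm{OPT}=r$ and $\mu=2/(r+1)$.

Adding and subtracting $\psi(|A|+|C|)$ shows that
$$I(A,C)\le|A|\,|C|+r\,|A\cap C| .$$
At the symmetric feasible point, $A$ and $C$ are independent and contain each index with probability $1/k$. Its value is thus at most $1+r/k=(1/r+1/k)\,\mathrm{OPT}$.

*Case (c).* Let $k$ be large, let $S=\{(1/k,1-1/k)\}$, and let
$$\Phi=a_1(1-b_1)+\frac1k\sum_{j\ge2}(a_j+1-b_j).$$
Here $\mathrm{OPT}\ge1$ and $L_0=L_1=3-2/k$, so $\tau>1/3$. The symmetric feasible point $w^*$ has value at most $2/k$. At $w^*$, the derivative in every $a_j$ is $1/k$ and the derivative in every $b_j$ is $-1/k$.

**Smoothing.** In cases (a) and (b), let $W$ be the space of symmetric points and $\Phi_0=\Phi\circ P$. The function $\Phi_0$ is DR-submodular because $P$ has non-negative entries. The function $\Phi$ is invariant under simultaneous permutations of the indices of $a$ and $b$. Hence $\nabla\Phi=P\nabla\Phi=\nabla\Phi_0$ on $W$.

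In case (c), let $W=\{w^*\}$ and let $\Phi_0$ be the tangent plane of $\Phi$ at $w^*$.

In all three cases Lemma 8 applies, and $\Phi_0(w)$ depends only on $Pw$. So within distance $\delta$ of $W$, the value $\hat\Phi(w)$ depends only on $Pw$. Take $k$ large enough and then the smoothing error small enough. The parameters of $\hat\Phi$ then lie in the required ranges, and its symmetric feasible points have value at most $(\alpha+\varepsilon/2)$ times its optimum.

**Hiding the optimum.** Let $n=2kN+1$ and write $x=(x_0,x',x'')$ with $x',x''\in[0,1]^{kN}$. Define
$$\mathcal K=\{x\in[0,1]^n:\ x_0=m,\ (\operatorname{avg}x',\operatorname{avg}x'')\in S\}.$$
Its minimum infinity norm is exactly $m$.

Partition $[kN]$ uniformly at random into $k$ labelled classes of size $N$. Let $w(x)$ list the class averages of $x'$ and of $x''$. Set
$$F(x)=\hat\Phi(w(x)),\qquad F_0(x)=\hat\Phi(Pw(x)).$$
The function $F$ is DR-submodular and has the same $\mathrm{OPT}$, $M$, $L_0$ and $L_1$ as $\hat\Phi$. Also $\beta=O(1/N)$, $G=O(1/\sqrt N)$ and $D^2\le n$. The function $F_0$ does not depend on the partition, and $F_0\le(\alpha+\varepsilon/2)\mathrm{OPT}$ on $\mathcal K$.

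Every permitted query $x$, and every feasible output, satisfies $Pw(x)\in W$. If moreover $\|w(x)-Pw(x)\|<\delta$, then $F=F_0$ in a neighbourhood of $x$. For a fixed $x$, Hoeffding's inequality for sampling without replacement [14] bounds the probability that a given class average deviates from its mean by at least $t$ by $2e^{-2Nt^2}$. With $t=\delta/\sqrt{2k}$ and a union bound,
$$\Pr\big[\|w(x)-Pw(x)\|\ge\delta\big]\le4k\,e^{-N\delta^2/k}.$$

Fix the random choices of an algorithm that makes at most $Q$ queries, and run it on $F_0$. Its queries and its output do not depend on the partition. Except with probability $4k(Q+1)e^{-N\delta^2/k}$, the functions $F$ and $F_0$ agree near all of these points, and then the run on $F$ is identical. The expected value obtained on $F$ is therefore at most
$$(\alpha+\varepsilon/2)\,\mathrm{OPT}+4k(Q+1)\,e^{-N\delta^2/k}M .$$
This is less than $(\alpha+\varepsilon)\mathrm{OPT}$ unless $Q=e^{\Omega(n)}$. ∎

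Part (a) matches Theorem 1 for all $m$ and $\tau$. Together with Corollary 2, it also shows that the optimal ratio in terms of $m$ and $\mu$ is $(1-m)/4+\Theta(\mu)$. In part (b), $1/r=\mu/(2-\mu)$ at $\mu=2/(r+1)$. This matches the ratio $\mu/(2+8\mu)$ of Corollary 2 up to a factor $1+O(\mu)$.

## 6 Conclusion

The ratio $(1-m)/4$ is tight only in the limit where the optimum is negligible compared with the range of the objective. In terms of $\tau$, the optimal ratio is exactly $\rho(m,\tau)$. In terms of $\mu$, we have determined the order of the improvement for every $m$, and its leading constant for $m=1$. The exact ratio as a function of $m$ and $\mu$ remains open, and we do not expect the constant $1/180$ to be tight.

## A Properties of DR-submodularity

For $d\ge\mathbf 0$, the derivative $\langle\nabla F(x+td),d\rangle$ is non-increasing in $t$ and in $x$. Monotonicity in $t$ gives (P1). Monotonicity in $x$, integrated over $t\in[0,1]$, gives (P2).

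*Proof of Lemma 1.* The points $x\oplus o=x+\bar xo$ and $xo=x-x\bar o$ are both comparable with $x$. Apply (P1) to each and add the two inequalities, using $\bar xo-x\bar o=o-x$. ∎

*Proof of Lemma 2.* For (a), write $x=t\mathbf 1+(1-t)x'$ with $x'\in[0,1]^n$. Then $xo=to+(1-t)x'o$ and $x'o\le o$. By (P1),
$$F(xo)\ge tF(o)+(1-t)F(x'o)\ge tF(o).$$

For (b), first take two points $x,y$, with coordinatewise minimum $x\wedge y$. On $[0,1]^2$ define
$$H(u,v)=F\big(x\wedge y+u(x-y)_++v(y-x)_+\big).$$
This function is non-negative, and by (P1) it is concave in each variable. So it is at least the bilinear interpolation of its four corner values. Since $H(1,0)=F(x)$ and $H(0,1)=F(y)$,
$$F(\lambda x+(1-\lambda)y)=H(\lambda,1-\lambda)\ge\lambda^2F(x)+(1-\lambda)^2F(y).$$
The general statement follows by induction on the number of points. ∎
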